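# Bounding Treatment Effects without Overlap in Logit Models with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence intervals for the average treatment effect under unconfoundedness, bounded outcomes and a logit propensity score with unrestricted coefficients. An unknown set of units may therefore have scores near, or equal to, zero or one. The intervals are asymptotically valid for every fixed design and need neither an outcome model nor repeated covariate values. Suppose that all leverages lie below a sufficiently large negative power of $\log n$, which permits $n/\operatorname{polylog}(n)$ regressors, and that $N$ units have scores outside $(\varepsilon,1-\varepsilon)$ for a fixed $\varepsilon$. The expected length is then at most $(1+o(1))N/n+O(n^{-1/2})$. The first term is unavoidable when those $N$ scores are zero or one, and a logarithmic leverage condition is necessary. The procedure is randomized and involves a combinatorial search, so the result concerns what is statistically attainable.

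## 1 Introduction

Adding covariates makes unconfoundedness more credible and overlap less so (D'Amour et al., 2021). Trimming units with extreme propensity scores changes the estimand (Crump et al., 2009). A researcher who knew the scores could keep the estimand, by weighting the units with adequate overlap and applying the bounds of Manski (1990) to the others. With outcomes in $[0,1]$ and $N$ units in the second group, her interval would have length $N/n+O(n^{-1/2})$. We ask whether this length is attainable when the scores are unknown and depend on very many covariates.

Lee and Weidner (2021) pose the problem of inference when overlap fails in unknown places and the propensity score is hard to estimate. Their bounds combine a reference propensity score with the treatments of other units that have the same covariate value. The bounds are valid for any reference score and tight when it is correct. Without ties they reduce to Manski bounds. In their leading application, with 72 covariates, there are no ties, and they cluster the data. They leave open the theory for that step and for a reference score learned from the data.

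We address both difficulties within the logit model that is customarily fitted to such data. With one indicator per covariate value, that model places no restriction on the propensity score. With general regressors, the reciprocal of the leverage takes over the role of the cell size.

We obtain two results. Theorem 1 shows that the length $(1+o(1))N/n+O(n^{-1/2})$ is attainable when leverages are polylogarithmically small. It holds uniformly over all coefficient vectors, including limits in which treatment is deterministic for some units, and it contains no term in the number $d$ of regressors.

Theorem 2 supplies the main ingredient. Under the same leverage condition, a vanishing fraction of the treatments suffices to discard, with high probability, *every* remaining unit whose score is outside $[\varepsilon/2,1-\varepsilon/2]$. The expected number of units with adequate overlap that are lost is $o(N)+o(1)$. For the retained units we obtain reference log odds whose error is Gaussian with known covariance, up to a negligible total variation distance.

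The closest work on logit propensity scores with many regressors is by Su et al. (2023). Under strict overlap and sub-Gaussian covariates, they show that plug-in weighting has bias of order $d/n$, and they obtain root-$n$ inference for $d$ up to about $n^{2/3}$. Lin et al. (2024) reach the same range with the jackknife, and Wang and Shah (2020) allow more regressors under sparsity. Zeng et al. (2024) study many discrete covariate values under overlap.

Among methods that dispense with overlap, Karapakula (2023) gives set estimators for discrete strata, and Armstrong and Kolesár (2021) restrict the outcome regression. Susmann, McClean and Díaz (2025) combine an estimate on the overlap subpopulation with worst-case bounds elsewhere, as we do. Their inference relies on sufficiently accurate nuisance estimates.

Section 2 states the model and the main result. Section 3 explains the reference score, Section 4 handles failures of overlap, and Section 5 constructs the interval. All proofs are in the appendix.

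## 2 Setup

Units $i=1,\dots,n$ have regressors $x_i\in\mathbb R^d$, on which we condition throughout. We observe $D_i\in\{0,1\}$ and $Y_i=Y_i(D_i)$. The target is
$$
{\rm ATE}=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=\mu_{1i}-\mu_{0i},\qquad \mu_{ai}=\mathbb E\,Y_i(a).
$$
Write $p_i=\Pr(D_i=1)$, $w_i=p_i(1-p_i)$, $\sigma_i=2D_i-1$ and $\Lambda(v)=1/(1+e^{-v})$.

**Assumption 1.**

(i) The vectors $(D_i,Y_i(0),Y_i(1))$ are independent across $i$, and $D_i$ is independent of $(Y_i(0),Y_i(1))$.

(ii) $Y_i(0),Y_i(1)\in[0,1]$.

(iii) $(p_1,\dots,p_n)$ belongs to the closure of $\{(\Lambda(x_i'\beta))_{i\le n}:\beta\in\mathbb R^d\}$.

The outcome distributions may vary arbitrarily with $i$. The closure in (iii) admits groups that are never treated, as well as deterministic threshold rules. For finite $\beta$ we write $\eta_i=x_i'\beta$.

### 2.1 Manski bounds

The statistic $L_i^{\rm M}=\sigma_iY_i-D_i\in[-1,0]$ satisfies
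$$
\mathbb E L_i^{\rm M}\le\tau_i\le\mathbb E L_i^{\rm M}+1. \tag{1}
$$
Each unit handled in this way adds $1/n$ to the width of the bounds.

### 2.2 Pooling without repeated covariate values

For a set $S$ of units, let $X_S$ be the matrix with rows $x_i'$, $i\in S$, and let $A(S)=X_S'X_S$. The leverage of $i\in S$ within $S$ is $x_i'A(S)^+x_i$. The researcher chooses an overlap level $\varepsilon\in(0,1/4]$, which may depend on $n$. Put
$$
\ell=\log n,\qquad Q=\lceil \ell/\varepsilon\rceil,\qquad m=\log\frac{1-\varepsilon}{\varepsilon}.
$$
The *pool* $\mathcal P$ is the largest set of units whose leverages within $\mathcal P$ are all at most $Q^{-300}$. It exists because adding units never raises a leverage. It depends only on the regressors and $\varepsilon$.

With cell indicators, the leverage is the reciprocal of the cell size. In a balanced two-way layout with $n_1n_2$ units it is at most $1/n_1+1/n_2$. For independent Gaussian rows and $d\le n/2$, the largest leverage is $O_P((d+\ell)/n)$. In the last case, for fixed $\varepsilon$ and $d\le n/\ell^{301}$, the pool contains all units with probability tending to one.

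### 2.3 Main result

Let
$$
N=\#\{i: i\notin\mathcal P\ \text{ or }\ \min(p_i,1-p_i)\le\varepsilon\},\qquad
V_\varepsilon=\sum_{i:\ \min(p_i,1-p_i)\ge\varepsilon/2}\frac1{w_i}.
$$

**Theorem 1.** *Fix $\alpha\in(0,1)$, let $z$ be the standard normal $(1-\alpha/2)$-quantile, and suppose $Q^{300}\le n$. The randomized interval ${\rm CI}$ of Section 5 satisfies*
$$
\Pr({\rm ATE}\in{\rm CI})\ge1-\alpha-o(1),
$$
$$
\mathbb E\,{\rm length}({\rm CI})\le(1+o(1))\left[\frac Nn+\frac{2z\sqrt{n+V_\varepsilon}}{n}\right].
$$
*The $o(1)$ terms vanish as $n\to\infty$, uniformly over such $\varepsilon$, all $d$, all designs, and all distributions satisfying Assumption 1.*

For fixed $\varepsilon$ the second term is $O(n^{-1/2})$. In general, $V_\varepsilon$ is the usual second-moment bound for weighting with known scores. The procedure is told neither $N$ nor which units lack overlap.

**Proposition 1.** *Let $\alpha<1/2$, and consider any interval with coverage at least $1-\alpha$ under Assumption 1.*

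*(a) If $N_*$ units have $\min(p_i,1-p_i)\le n^{-2}$, its length is at least $N_*/n$ with probability at least $1-2\alpha-2/n$.*

*(b) Suppose the regressors are indicators of $n/k$ cells of size $k\le\ell/5$. For large $n$, its expected length is at least $n^{-3/7}$ at some distribution with all $p_i\in[1/3,2/3]$.*

By (a), the leading term $N/n$ has the right constant when the $N$ units have degenerate scores. By (b), the leverage threshold defining $\mathcal P$ cannot be raised to $6/\log n$.

## 3 Main idea: a reference score with a known error distribution

Suppose we had reference log odds $\hat\eta\sim\mathcal N(\eta,\Gamma)$, with $\Gamma$ known. Then $1+\exp(-\hat\eta_i-\Gamma_{ii}/2)$ would be exactly unbiased for $1/p_i$, however large $d$ is. This correction is familiar from measurement error models (McCaffrey, Lockwood and Setodji, 2013). We produce such a reference by iterating an update that preserves the Gaussian family and gradually forgets its starting point.

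Fix the parameters
$$
c=Q^{-7},\qquad T=Q^9,\qquad q=Q^{-30},
$$
and define
$$
\pi(v)=\frac{c(1+e^{-v})}{1+2c(1+\cosh v)}\in(0,1).
$$
Take a vector $g$, a number $s>0$ and a block $B$ of units with $s\|A(B)\|\le1$. Draw $\zeta\sim\mathcal N(0,I-sX_BX_B')$. Then draw, conditionally independently for $j\in B$,
$$
J_j\sim{\rm Bernoulli}\big(\pi(\sigma_j(x_j'g+\zeta_j)+\tfrac12)\big). \tag{2}
$$

**Lemma 1.** *For every $\beta$, if $g\sim\mathcal N(\beta,sI)$ is independent of the treatments in $B$, then*
$$
g+s\sum_{j\in B}\sigma_jJ_jx_j\sim\mathcal N(\beta,sI).
$$

The proof combines the sufficiency identity of Stefanski and Carroll (1987) with Gaussian splitting (Rasines and Young, 2023). Updates with an exactly known invariant distribution were developed for rating systems by Brinkhuis and Maris (2010) and Bolsinova et al. (2022).

We cannot start from $\mathcal N(\beta,sI)$, so we compare the feasible iteration with an infeasible one that does. The next lemma shows that a little added Gaussian noise allows the two to share nearly all their randomness. Here $W_2$ is the quadratic Wasserstein distance.

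**Lemma 2.** *Let $Z$ have rows $z_j'$ with $|z_j|^2\le\theta v$, where $v>0$ and $\theta\le1$. For a vector $\mathbf p$ of probabilities, let $\nu_{\mathbf p}$ be the law of $\sum_j(J_j-\mathbf p_j)z_j+\xi$, where $J_j\sim{\rm Bernoulli}(\mathbf p_j)$ and $\xi\sim\mathcal N(0,vI)$ are all independent. Then*
$$
W_2^2(\nu_{\mathbf p},\nu_{\tilde{\mathbf p}})\le\theta\,\|Z\|^2\,|\mathbf p-\tilde{\mathbf p}|^2 .
$$

## 4 Generalization to arbitrary failures of overlap

From now on, $C$ denotes an absolute constant and $n$ is large. A quantity is *negligible*, written ${\rm negl}$, if it is $O(n^{-a})$ for every $a$, with the uniformity of Theorem 1. To *sample at rate* $r$ means to include each eligible unit independently with probability $r$. We write $\langle v\rangle$ for $v$ clipped to $[-m-1,m+1]$.

### 4.1 One pass through the data

At a unit with adequate overlap, update (2) pulls a small error $x_j'\delta$ back toward zero. At a unit without overlap the error can be arbitrarily large and meet no resistance. Such errors spread to other units through the common coefficients.

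Small leverage limits the damage. Suppose $u_j=x_j'\delta$ outside an exceptional set $\mathcal E$. For any set $P$ with $A(P)$ invertible,
$$
\delta=A(P)^{-1}\sum_{j\in P}x_ju_j+\sum_{j\in P\cap\mathcal E}(x_j'\delta-u_j)\,A(P)^{-1}x_j. \tag{3}
$$
When leverages are small, $P$ can be a very thin random sample. The uncontrolled second term then involves far fewer than $|\mathcal E|$ known vectors, and fresh data can estimate it at a cost much smaller than $|\mathcal E|$. We alternate such corrections with update (2), in the manner of a two-grid method.

A *pass* takes a full-rank logit design with at most $n^3$ units and leverages at most $q^9$. Choose coordinates in which its Gram matrix is $I$, and put
$$
s_t=\frac{1+t/T}{4q},\qquad \lambda_t=cqs_t\in[c/4,c/2].
$$
Start with $b_0=y_0=0$, an empty dictionary of vectors, and the set $R_0$ of all units. For $t=0,\dots,T-1$, do the following.

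1. If $t$ is a multiple of $Q^8$, reset $b_t=y_t$.

2. Sample $P_t$ from $R_t$ at rate $q^6$, without reading treatments. If $A(P_t)$ is invertible, add the vectors $A(P_t)^{-1}x_j$, $j\in P_t$, to the dictionary. Let $\|f\|_0$ be the least number of dictionary vectors whose span contains $f$, or $\infty$ if there is none.

3. Sample $B_t$ from $R_t$ at rate $q$. Using (2) with $s=s_t$, define
$$
\Delta_t(g)=s_t\sum_{j\in B_t}\sigma_jJ_jx_j+\mathcal N\big(0,I/(4qT)\big),
$$
where the sum is omitted if $\|A(B_t)\|>2q$. Set
$$
b_{t+1}=(1-\lambda_t)b_t+\lambda_ty_t+\Delta_t(y_t).
$$

4. Sample $B_t'$ from $R_t\setminus B_t$ at rate $q$. Let $\hat f$ minimize, to within $e^{-\ell^2}$,
$$
\frac1q\sum_{j\in B_t'}\exp\big(-\tfrac12\sigma_j\langle x_j'(b_{t+1}-f)\rangle\big)+q^{-4}\|f\|_0. \tag{4}
$$
Set $y_{t+1}=b_{t+1}-\hat f$ and $R_{t+1}=R_t\setminus(B_t\cup B_t')$.

A unit $j\in R_T$ is *flagged* if $|x_j'y_T|>m+\frac14$. It is *misclassified* if it is flagged and $|\eta_j|\le m$, or if it is not flagged and $|\eta_j|>m+\frac12$.

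**Proposition 2.** *Suppose $Q^{300}\le n$. Let $\beta$ be arbitrary, and let $N_1$ be the number of units in the pass with $|\eta_j|>m+\frac12$.*

*(a) The expected number of misclassified units is at most $N_1/Q+{\rm negl}$.*

*(b) If $N_1=0$, then $y_T+\mathcal N(0,I/(2q))$ has law $\mathcal N(\beta,I/q)$ and is independent of the sampled sets, up to a negligible total variation error in their joint law.*

### 4.2 Removing the units without overlap

We repeat the pass and discard flagged units. Discarding can raise the leverage of the remaining units, so these must be pruned as well. To keep the pruning from cascading, we add artificial units with tiny regressors. This in turn requires a crude bound on the true indices, which we obtain from a quantitative check for separation in the sense of Albert and Anderson (1984).

**Step A.** Sample a block $B$ from $\mathcal P$ at rate $q$, and let
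$$
\mathcal C=\{g:\sigma_jx_j'g\ge-\ell^2\text{ for all }j\in B\},\qquad
S^0=\Big\{i\in\mathcal P\setminus B:\ \sup_{g\in\mathcal C}|x_i'g|\le e^{Q^2}\Big\}.
$$
Discard the other units of $\mathcal P\setminus B$. For each $i\in S^0$ create $n$ artificial units with regressor $e^{-2Q^2}x_i$. Their treatments are fair coins, redrawn in each pass. Work in the span of $\{x_i:i\in S^0\}$. A set $S\subset S^0$ together with the artificial units has Gram matrix
$$
\tilde A(S)=A(S)+ne^{-4Q^2}A(S^0).
$$

**Step B.** Starting from $S=S^0$, repeat the following $Q$ times. First *prune*: while some $i\in S$ has $x_i'\tilde A(S)^{-1}x_i>q^9$, discard it. Then run a pass on $S$ and the artificial units. Remove from $S$ the units in the blocks $B_t$ and $B_t'$, and discard the flagged units.

**Step C.** Prune again, and let $\tilde A$ be the resulting Gram matrix. Run a final pass and remove its blocks from $S$. In the original coordinates, put
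$$
\hat g=y_T+\mathcal N\big(0,\tilde A^{-1}/(2q)\big),\qquad \Gamma=\frac2qX_S\tilde A^{-1}X_S'.
$$
Draw $\xi\sim\mathcal N(0,\Gamma/2)$, and set $\hat\eta=X_S\hat g+\xi$ and $\tilde\eta=X_S\hat g-\xi$.

Artificial units have leverage at most $1/n\le q^9$, so every pass meets the conditions of Section 4.1.

For bookkeeping, each draw at rate $q$ is extended to all real units not drawn before, including discarded units and those outside $\mathcal P$. Let $\mathcal A$ be the set of real units drawn. Membership in $\mathcal A$ is then independent across units and independent of the data. No data outside $\mathcal A$ have been read.

**Theorem 2.** *Let Assumption 1 hold with any finite $\beta$, and suppose $Q^{300}\le n$. The law of $(\mathcal A,S,\Gamma,\hat\eta,\tilde\eta)$ is within negligible total variation distance of a law under which $\mathcal A$ has the same distribution, $S\subset\mathcal A^c$, and the following hold.*

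*(i) Every $i\in S$ has $|\eta_i|\le m+\frac12$, and hence $\min(p_i,1-p_i)\ge\varepsilon/2$.*

*(ii) $\mathbb E|\mathcal A^c\setminus S|\le(1+C/Q)N+{\rm negl}$.*

*(iii) Given $(\mathcal A,S,\Gamma)$, the vectors $\hat\eta$ and $\tilde\eta$ are independent draws from $\mathcal N(\eta_S,\Gamma)$. Moreover, $\|\Gamma\|\le2/q$ and $\max_i\Gamma_{ii}\le2q^8$.*

## 5 Implementation of the bounds

Weights built from $\hat\eta$ are unbiased, but their noise is correlated across units. We remove its linear part with a control variate based on the corrected logit score of Huang and Wang (2001).

Sample $\mathcal A'$ from $\mathcal A^c$ at rate $q$, and let $\mathcal I$ be the remaining units. Each unit belongs to $\mathcal I$ independently, with probability
$$
\varpi=(1-q)^{2+2T(Q+1)}=1-o(1).
$$
Write $\Gamma=FF'$. For $i\in S$ put
$$
\tilde w_i=\Lambda'(\langle\tilde\eta_i\rangle),\qquad
\hat r_i=q^{-1}\mathbf 1\{i\in\mathcal A'\}\,Y_i\,e^{-\sigma_i\langle\tilde\eta_i\rangle}.
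$$
With $\tilde W={\rm diag}(\tilde w_i)$, let
$$
a=F(F'\tilde WF+qI)^{-1}F'\hat r.
$$
For $i\in\mathcal I\cap S$ define
$$
L_i=\sigma_iY_i\big(1+e^{-\sigma_i\hat\eta_i-\Gamma_{ii}/2}\big)-a_i\sqrt{\tilde w_i}\;\sigma_ie^{-\sigma_i\hat\eta_i/2}, \tag{5}
$$
and for $i\in\mathcal I\setminus S$ let $L_i=L_i^{\rm M}$. The sample bounds and variance estimate are
$$
\overline L=\frac1{\varpi n}\sum_{i\in\mathcal I}L_i,\qquad
\overline U=\overline L+\frac{|\mathcal I\setminus S|}{\varpi n},\qquad
\hat V=n+\sum_{i\in\mathcal I\cap S}L_i^2 .
$$
The interval in Theorem 1 is
$$
{\rm CI}=\left[\overline L-\frac{z\hat V^{1/2}}{\varpi n},\ \overline U+\frac{z\hat V^{1/2}}{\varpi n}\right]\cap[-1,1].
$$

**Remark 1.** The exponent 300 was chosen to keep the proofs short, and (4) is a nonconvex subset search. We claim neither polynomial running time nor usefulness at ordinary sample sizes. The best power of $\log n$ in the leverage condition remains open.

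**Remark 2.** Outside saturated designs, the logit specification is a substantive assumption. Also, units in cells of bounded size fall outside the pool and receive only Manski bounds here. For such units the bounds of Lee and Weidner (2021) can be narrower.

# Appendix

## A Proofs for Section 2

Theorem 1 is proved in Appendix D.

**Proof of Proposition 1.** (a) For each of the $N_*$ units, replace the potential outcome under the unlikely treatment by 0 or by 1. The two extreme choices give values of the ATE that differ by $N_*/n$. Each changes the law of the data by at most $1/n$ in total variation. The interval therefore contains both values with probability at least $1-2\alpha-2/n$.

(b) We use moment matching, as in Zeng et al. (2024). In a cell with score $p$, let $Y(0)=0$ and $Y(1)\sim{\rm Bernoulli}(1/(3p))$. The three possible observations have probabilities $\frac13$, $p-\frac13$ and $1-p$. The cell likelihood is thus a polynomial of degree at most $k$ in $p$.

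Let $K=k+1$. Two priors put mass $2^{-k}\binom Kl$ on $p=(K+l)/(3K)$, one for even and one for odd $l\in\{0,\dots,K\}$, independently across cells. A $K$th difference annihilates polynomials of degree $k$, so both priors give the same law of the data. The prior means of the ATE differ by
$$
\Delta=2^{-k}\sum_l(-1)^l\binom Kl\frac K{K+l}=2^{-k}\binom{2K}{K}^{-1}\ge\frac{8^{-k}}4\ge\frac{n^{-0.416}}4 .
$$
The prior standard deviations are at most $\sqrt{k/n}=o(\Delta)$. The interval therefore has length at least $\Delta/2$ with probability at least $1-2\alpha-o(1)$. ∎

## B Proofs for Section 3

**Proof of Lemma 1.** The vector $\xi=X_Bg+\zeta$ is $\mathcal N(X_B\beta,I)$. It is uncorrelated with $g-sX_B'\xi$, and hence independent of it.

The joint density of $(\xi_j,D_j)$ is proportional to $\exp\{\eta_j(\xi_j+D_j)-\xi_j^2/2\}$. Given $v_j=\xi_j+D_j-\frac12$, the treatment $D_j$ is therefore ${\rm Bernoulli}(\Lambda(v_j))$. The success probability in (2) is $\pi(\sigma_jv_j)$, and $\Lambda(v)\pi(v)=\Lambda(-v)\pi(-v)$. Switching $D_j$ when $J_j=1$, with $v_j$ held fixed, thus preserves the law of $(\xi_j,D_j)$.

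The switch replaces $\xi_j$ by $\xi_j^+=\xi_j+\sigma_jJ_j$. So $\xi^+$ has the law of $\xi$ and is independent of $g-sX_B'\xi$. The updated vector equals $(g-sX_B'\xi)+sX_B'\xi^+$, which has the law of $g$. ∎

**Proof of Lemma 2.** Let $a=\tilde{\mathbf p}-\mathbf p$. For $r\in[0,1]$, let $U_r$ be the random vector in the lemma with probabilities $\mathbf p+ra$. Put $\epsilon_j=1-2J_j$ and
$$
\rho_j=\int_0^1\exp\Big(\frac{u\epsilon_jz_j'\xi}{v}-\frac{u^2|z_j|^2}{2v}\Big)du .
$$
For smooth compactly supported $\phi$, the difference between the values of $\phi(U_r)$ at $J_j=1$ and at $J_j=0$ is $\int_0^1z_j'\nabla\phi(U_r+u\epsilon_jz_j)\,du$. Shifting the Gaussian variable gives
$$
\frac{d}{dr}\mathbb E\phi(U_r)=\mathbb E[\nabla\phi(U_r)'V_r],\qquad V_r=\sum_ja_j(\rho_j-1)z_j .
$$
The laws of $U_r$ therefore solve the continuity equation with velocity $\mathbb E[V_r\mid U_r]$. For a weakly continuous solution, the $W_2$ distance between the endpoints is at most the time integral of the $L^2$ norm of the velocity (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1).

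With $K=ZZ'$, expanding the exponential in $\mathbb E[\rho_j\rho_l\mid J]$ yields
$$
\mathbb E\big[|V_r|^2\mid J\big]=\sum_{k\ge1}\frac{1}{k!\,(k+1)^2v^k}\sum_{j,l}a_j\epsilon_j^k\,a_l\epsilon_l^k\,K_{jl}^{k+1}.
$$
By Schur's inequality, the matrix $(K_{jl}^{k+1})$ has norm at most $\|K\|(\max_jK_{jj})^k$. The display is therefore at most $\theta\|K\||a|^2$. ∎

## C Proofs for Section 4

We use two standard facts.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Suppose $\sum_jx_jx_j'=I_d$, $|x_j|^2\le h$, and $B$ is sampled at rate $r$. For $\theta\in(0,1]$,
$$
\Pr(\|A(B)-rI\|>\theta r)\le2d\exp\{-\theta^2r/(3h)\}.
$$

*Counting bound.* Fix polynomially many (in $n$) units, offsets $o_j$, dictionary vectors and thresholds $\vartheta$. As $f$ ranges over $\|f\|_0\le k$, with $k\ge1$, the signs of $o_j+x_j'f-\vartheta$ form at most $e^{Ck\ell}$ patterns. Indeed, there are at most $n^{Ck}$ supports, and $H$ hyperplanes in $\mathbb R^k$ produce at most $(2H+1)^k$ sign patterns. In particular, the vectors $(o_j+x_j'f)_j$, clipped at any level up to $n$, have an $n^{-10}$-net in the maximum norm of size $e^{Ck\ell}$.

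### C.1 Proof of Proposition 2

**The infeasible iteration.** Draw $g_0^*\sim\mathcal N(\beta,s_0I)$ independently, and let $g_{t+1}^*=g_t^*+\Delta_t(g_t^*)$. Use the same block, treatments and $\zeta$ as for $\Delta_t(y_t)$. Given these and the past, couple the two centered increments optimally in $W_2$. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22). By Lemma 1, conditionally on all sampled sets,
$$
g_t^*\sim\mathcal N(\beta,s_tI).
$$

Let $\Omega$ be the event that $A(R_T)\succeq I/2$ and, for all $t$,
$$
\|A(B_t)\|\le2q,\qquad \|q^{-6}A(P_t)-I\|\le3Tq,\qquad \max_j|x_j'g_t^*-\eta_j|\le q^3 .
$$
Marginally, each of these sets includes units independently with a common probability. Also $s_t|x_j|^2\le q^8$. By the Chernoff and Gaussian tail bounds, $\Pr(\Omega^c)$ is negligible.

Put $\mathcal N_1=\{j:|\eta_j|>m+\frac12\}$ and
$$
H_t=\sum_{j\in R_t}\big(\langle x_j'y_t\rangle-\langle x_j'g_t^*\rangle\big)^2 .
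$$
Since $H_t\le n^4$ for every $\beta$, negligible events contribute negligibly to $\mathbb EH_t$.

**Lemma 3.** *Outside a negligible event, every decomposition $b_{t+1}-g_{t+1}^*=f+e$ of the vector computed in step 3 satisfies*
$$
H_{t+1}\le CQ^2\big(|e|^2+q^{-4}\|f\|_0+qN_1+e^{-\ell^2}\big).
$$

*Proof.* Work on $\Omega$, assume $\|f\|_0<\infty$, and drop time subscripts. Sums run over $R_t\setminus B_t$. Put
$$
v_j=\langle x_j'(b-f)\rangle,\qquad \hat v_j=\langle x_j'(b-\hat f)\rangle,\qquad v_j^*=\langle x_j'g^*\rangle .
$$
Let $\hat H=|\hat v-v^*|^2\ge H_{t+1}$, $\Upsilon=N_1+\hat H+|e|^2$ and $k=\|f\|_0+\|\hat f\|_0$. Note that $|v-v^*|\le|e|$.

*Sampling error.* Condition on everything preceding $B_t'$. For a fixed clipped vector $v$, the first term of (4) has mean $\sum_j\psi(v_j;p_j)$, where
$$
\psi(u;p)=pe^{-u/2}+(1-p)e^{u/2}.
$$
For two fixed clipped vectors, the difference of the $j$th summands is at most $CQ/q$ times the difference of their $j$th coordinates. Apply Hoeffding's inequality on the nets from the counting bound, with failure probability $2e^{-k\ell^2}$ per pair, and sum over $k\ge1$. Outside a negligible event, the difference of the losses at $\hat f$ and $f$ is then within
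$$
CQ^2q^{-1}\sqrt k\,(|\hat v-v|+1) \tag{C.1}
$$
of $\sum_j[\psi(\hat v_j;p_j)-\psi(v_j;p_j)]$. For $k=0$ both differences are zero.

*Curvature.* Let $p_j^*=\Lambda(x_j'g^*)$ and $\chi_j=(p_j^*-p_j)\cosh(v_j^*/2)$. Since $\psi(u;p)-\psi(u;p^*)=2(p^*-p)\sinh(u/2)$, for $|u|\le m+1$ we have
$$
\psi(u;p_j)-\psi(v_j^*;p_j)=\big[\psi(u;p_j^*)-\psi(v_j^*;p_j^*)\big]+\chi_j(u-v_j^*)+O\big(Qq^3(u-v_j^*)^2\big).
$$
On this range, $\psi(\cdot\,;p_j^*)$ has second derivative at least $1/(CQ)$ and is minimized at $v_j^*$. So the bracket is at least $(u-v_j^*)^2/(CQ)$.

At $u=v_j$ the bracket is at most $CQ(x_j'e)^2$. This is because $\partial_u\psi(u;p_j^*)=\cosh(u/2)(\Lambda(u)-p_j^*)$, and every point strictly between $v_j^*$ and $v_j$ is within $|x_j'e|$ of $x_j'g^*$.

*The linear term.* It remains to bound $\chi'(\hat v-v)$. Define
$$
\tilde\chi_j=\sqrt{w_j}\,\sinh\big(\tfrac12x_j'(g^*-\beta)\big),
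$$
and let $\xi_j$ be $x_j'(f-\hat f)$ clipped at $2m+2$. Suppose $j\notin\mathcal N_1$ and both $v_j$ and $\hat v_j$ are within $\frac14$ of $v_j^*$. Then no clipping occurs, so $\chi_j=\tilde\chi_j$ and $\hat v_j-v_j=\xi_j$. There are at most $16\Upsilon$ other units. Hence
$$
|\chi'(\hat v-v)-\tilde\chi'\xi|\le CQ^2q^3\Upsilon,\qquad |\xi|^2\le CQ^2\Upsilon .
$$

The set of possible $\xi$ depends only on the sampled sets, given which $g^*$ is Gaussian. Truncate $x_j'(g^*-\beta)$ at $\pm1$, which changes nothing on $\Omega$. For fixed $\xi$, the sum $\tilde\chi'\xi$ is then an odd, $|\xi|$-Lipschitz function of $g^*-\beta$. Gaussian concentration and the counting bound give, outside a negligible event,
$$
|\tilde\chi'\xi|\le CQ^2q^{-1}\sqrt k\,(|\xi|+1). \tag{C.2}
$$

The bounds (C.1) and (C.2) sum to at most $CQ^3q^{-1}\sqrt k(\sqrt\Upsilon+1)\le q\Upsilon+q^{-4}k$. Comparing (4) at $\hat f$ and at $f$ therefore gives
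$$
\frac{\hat H}{CQ}\le CQ|e|^2+Cq\Upsilon+2q^{-4}\|f\|_0+e^{-\ell^2}.
$$
Absorbing the multiple of $\hat H$ in $Cq\Upsilon$ on the left proves the lemma. ∎

**One step.** Put
$$
\delta=y_t-g_t^*,\qquad \mathcal E_t=\{j\in R_t: j\in\mathcal N_1\text{ or }|x_j'\delta|>Q^{-4}\}.
$$
Condition on the past, and suppose the bound on $g_t^*$ in $\Omega$ holds. Then
$$
|\mathcal E_t|\le N_1+Q^8H_t,\qquad \sum_{j\in R_t\setminus\mathcal E_t}(x_j'\delta)^2\le H_t. \tag{C.3}
$$

Let $F_j(v)=\mathbb E[\sigma_j\pi(\sigma_j(v+\zeta_j)+\frac12)]$, where $\zeta_j\sim\mathcal N(0,1-s_t|x_j|^2)$. Direct differentiation gives $\pi'(v)=-ce^{-v}+O(c^2e^{2|v|})$. For $j\notin\mathcal N_1$ and $|v-\eta_j|\le2Q^{-4}$, it follows that
$$
F_j'(v)=-ce^{-s_t|x_j|^2/2}\big[(1-p_j)e^{\eta_j-v}+p_je^{v-\eta_j}\big]+O(c^2Q^2)=-c\,(1+O(Q^{-4})).
$$
For $j\in R_t$ define $\tilde u_j=[F_j(x_j'g_t^*)-F_j(x_j'y_t)]/c$. Let $u_j=\tilde u_j$ on $\mathcal E_t$, and $u_j=x_j'\delta$ elsewhere. By (C.3) and $|\tilde u_j|\le2/c$,
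$$
|u-\tilde u|^2\le CQ^{-8}H_t,\qquad |u|^2\le CQ^{22}(H_t+N_1). \tag{C.4}
$$

Next write
$$
\Delta_t(y_t)-\Delta_t(g_t^*)=-\lambda_tX_{R_t}'\tilde u+\omega,
$$
and put $\Xi=\sum_{j\in R_t}\min\{(x_j'\delta)^2,1\}\le2Q^8(H_t+N_1)$. The functions $\pi$, $\pi'$ and $\pi''$ are bounded by an absolute constant. On the event $\|A(B_t)\|\le2q$, the vector $\omega$ is the sum of three terms.

- The difference of the centered increments has mean square at most $CTq^8\Xi$. This is Lemma 2 with $z_j=s_t\sigma_jx_j$, $\theta=Tq^8$ and $\|Z\|^2\le1/q$, averaged over $B_t$.
- The fluctuation of the conditional mean due to $\zeta$ has mean square at most $Cs_t^2q^9q\,\Xi\le Cq^8\Xi$. This is the Gaussian Poincaré inequality, applied to each coordinate, since ${\rm Var}(\zeta)\preceq I$.
- What remains after averaging over $\zeta$ is a centered sum of independent vectors indexed by $j\in R_t$, each a function of $(\mathbf 1\{j\in B_t\},D_j)$. Its mean square is also at most $Cq^8\Xi$.

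Apply (3) with $P=P_t$, and let $f_t$ be its second term. The definitions of $b_{t+1}$ and $g_{t+1}^*$ give, on $\Omega$,
$$
b_{t+1}-g_{t+1}^*=(1-\lambda_t)(b_t-g_t^*)+\lambda_t(f_t+e_t), \tag{C.5}
$$
where
$$
e_t=\big[A(P_t)^{-1}X_{P_t}'u_{P_t}-X_{R_t}'u\big]+X_{R_t}'(u-\tilde u)+\omega/\lambda_t .
$$
The vector $q^{-6}X_{P_t}'u_{P_t}$ has mean $X_{R_t}'u$ and total variance at most $q^3|u|^2$. So the bracket has mean square at most $C(Tq)^2|u|^2=CQ^{-42}|u|^2$ on $\Omega$. Together with (C.3) and (C.4), this yields
$$
\mathbb E[|e_t|^2\mathbf 1_\Omega]\le CQ^{-8}(\mathbb EH_t+N_1),\qquad
\mathbb E[|P_t\cap\mathcal E_t|\mathbf 1_\Omega]\le q^6(N_1+Q^8\mathbb EH_t). \tag{C.6}
$$

**Iteration.** Let $t_0$ be a reset time, so that $b_{t_0}-g_{t_0}^*=y_{t_0}-g_{t_0}^*$. Apply (3) with $P=P_{t_0}$, now taking $u_j=0$ on $\mathcal E_{t_0}$. Its first term has mean square at most $C\,\mathbb EH_{t_0}$ on $\Omega$. Its second term uses the dictionary vectors indexed by $P_{t_0}\cap\mathcal E_{t_0}$.

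For $t_0<t\le t_0+Q^8$, iterating (C.5) gives $b_t-g_t^*=f+e$ before any reset at time $t$. Here $\|f\|_0\le\sum_{r=t_0}^{t-1}|P_r\cap\mathcal E_r|$. The vector $e$ is a convex combination of the $e_r$ and the initial first term, whose weight is at most $(1-c/4)^{t-t_0}$. Lemma 3 and (C.6) imply
$$
\mathbb EH_t\le CQ^2(1-c/4)^{t-t_0}\,\mathbb EH_{t_0}+CQ^{-6}\Big(N_1+\max_{t_0\le r<t}\mathbb EH_r\Big)+{\rm negl}.
$$
The maximum over this stretch is thus at most $CQ^2\mathbb EH_{t_0}+CQ^{-6}N_1+{\rm negl}$. Substituting this back and using $(1-c/4)^{Q^8}\le e^{-Q/4}$, we get
$$
\mathbb EH_{t_0+Q^8}\le CQ^{-4}\,\mathbb EH_{t_0}+CQ^{-6}N_1+{\rm negl}.
$$
There are $Q\ge4\ell$ stretches, so $\mathbb EH_T\le CQ^{-6}N_1+{\rm negl}$.

On $\Omega$, each misclassified unit contributes at least $1/64$ to $H_T$. This proves (a).

If $N_1=0$, Markov's inequality shows that $H_T$ is negligible outside a negligible event. On $\Omega$ no clipping then occurs in $H_T$, so $|y_T-g_T^*|^2\le2H_T$. Adding $\mathcal N(0,I/(2q))$ to both vectors makes their conditional total variation distance at most $|y_T-g_T^*|$. Since $s_T=1/(2q)$, this proves (b). ∎

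### C.2 Proof of Theorem 2

Choose coordinates on the span of the pool with $A(\mathcal P)=I$. Then $|x_i|^2\le q^{10}$ for $i\in\mathcal P$. Call a pool unit *regular* if $|\eta_i|<m$, and let $N_0$ be the number of other pool units. Thus $N=N_0+|\mathcal P^c|$.

**Step A loses few regular units.** We have $\Pr(\beta\notin\mathcal C)\le ne^{-\ell^2}$. When $\beta\in\mathcal C$, all $i\in S^0$ satisfy $|\eta_i|\le e^{Q^2}$.

By the Chernoff bound, there is a partition of $\mathcal P$ into $q^{-6}$ sets $P$ with $A(P)\succeq q^6I/2$. Fix one. For this part of the proof, the dictionary consists of the vectors $A(P)^{-1}x_j$, $j\in P$, over all sets of the partition.

For any $g$ and $t\ge1$, let $k_g(t)$ count the regular units with $|x_j'g|>t$. The set $\mathcal E=\{j\in\mathcal P:|x_j'g|>t\}$ has at most $k_g(t)+N_0$ elements, and some $P$ contains at most a fraction $q^6$ of them. Identity (3), with $u_j=0$ on $\mathcal E$, gives $g=f+r$ with
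$$
\|f\|_0\le q^6(k_g(t)+N_0),\qquad \max_{j\in\mathcal P}|x_j'r|\le nt .
$$

Let $\mathcal W$ be the set of regular units with $|x_j'f|>2nt$. If $g\in\mathcal C$, no $j\in\mathcal W\cap B$ has $\sigma_j=-{\rm sign}(x_j'f)$. For a fixed set $\mathcal W$ with fixed signs, that event has probability at most $e^{-q\varepsilon|\mathcal W|}$.

Use the counting bound with $t\in\{1,3n,\dots,(3n)^{\lceil\ell\rceil}\}$. Outside a negligible event, $|\mathcal W|\le\|f\|_0\,\ell^2/(q\varepsilon)$ for all $g\in\mathcal C$ and all these $t$. Consequently
$$
k_g(3nt)\le Q^{-2}(k_g(t)+N_0).
$$
Iterating gives, for every $g\in\mathcal C$,
$$
k_g\big((3n)^{\lceil\ell\rceil}\big)\le2N_0/Q^2+{\rm negl}. \tag{C.7}
$$

Suppose Step A discards $k$ regular units. For each, choose $g_l\in\mathcal C$ at which its index exceeds $e^{Q^2}$ in absolute value. The set $\mathcal C$ is convex and contains zero, so $g=k^{-1}\sum_l\epsilon_lg_l\in\mathcal C$ for all $\epsilon_l\in\{0,1\}$.

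With independent fair $\epsilon_l$, each of the $k$ units has $|x_i'g|>e^{Q^2}/(2n)$ with probability at least one half. Some choice of the $\epsilon_l$ therefore achieves this for at least $k/2$ units. Since $e^{Q^2}/(2n)\ge(3n)^{\lceil\ell\rceil}$, (C.7) gives $k\le4N_0/Q^2+{\rm negl}$.

**The passes remove all extreme units.** When $\beta\in\mathcal C$, artificial units have indices at most $e^{-Q^2}$ in absolute value. At negligible total variation cost, we may replace their fair coins by draws from the logit model. Proposition 2 then applies to each pass, conditionally on the past.

Let $N^{(r)}$ count the units of $S$ with $|\eta_i|>m+\frac12$ at the start of pass $r$. Then $N^{(1)}\le N_0$, and $N^{(r+1)}$ is at most the number misclassified in pass $r$. Hence
$$
\mathbb EN^{(r+1)}\le\mathbb EN^{(r)}/Q+{\rm negl}.
$$
So $N^{(Q+1)}=0$ outside a negligible event. Also, the expected number of regular units ever flagged is at most $2N_0/Q+{\rm negl}$.

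**Pruning loses few units.** Suppose one round of pruning reduces $S$ to $S'$. Each removal lowers $\log\det\tilde A$ by at least $q^9$. The eigenvalues of $\tilde A(S)^{-1}\tilde A(S')$ lie in $[e^{-4Q^2},1]$. On that interval, $-\log x\le CQ^2(1-x)$. Therefore
$$
q^9|S\setminus S'|\le CQ^2\,{\rm tr}\big[(\tilde A(S')+A(S\setminus S'))^+A(S\setminus S')\big].
$$

Let $U$ be the set of pool units not yet drawn, and let $\mathcal Z=U\setminus S'$. Every unit in $\mathcal Z$ has been discarded, and $S\setminus S'\subset\mathcal Z$. Outside a negligible event, $A(U)\succeq I/2$ in every round.

For positive semidefinite matrices, $H\mapsto{\rm tr}[(G+H)^+H]$ is increasing. When $G$ is invertible, this follows by writing it as ${\rm tr}\,I-{\rm tr}[(G+H)^{-1}G]$. The general case follows by replacing $G$ with $G+\epsilon I$ and letting $\epsilon\downarrow0$. The trace above is thus at most
$$
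{\rm tr}\big[(\tilde A(S')+A(\mathcal Z))^{-1}A(\mathcal Z)\big]\le{\rm tr}[A(U)^{-1}A(\mathcal Z)]\le2q^{10}|\mathcal Z| .
$$
Summing over the $Q+1$ rounds, pruned units make up at most a fraction $CQ^3q\le1/Q$ of all discarded units. The expected number of discarded pool units is therefore at most $(1+C/Q)N_0+{\rm negl}$.

**Conclusion.** When $N^{(Q+1)}=0$, Proposition 2(b) lets us replace $\hat g$, at negligible cost, by an exact draw from $\mathcal N(\beta,\tilde A^{-1}/q)$ given the earlier history and all sampled sets. The vectors $X_S\hat g\pm\xi$ are then independent $\mathcal N(\eta_S,\Gamma)$. The bounds on $\Gamma$ follow from $A(S)\preceq\tilde A$ and from pruning. On the negligible event that $\beta\notin\mathcal C$ or $N^{(Q+1)}>0$, replace $S$ by the empty set. The resulting law satisfies (i)–(iii). ∎

## D Proofs for Section 5

**Proof of Theorem 1.** For fixed $n$ and fixed outcome distributions, coverage and expected length are continuous in $(p_1,\dots,p_n)$. The quantities $N$ and $V_\varepsilon$ are upper semicontinuous. It therefore suffices to prove the bounds uniformly over finite $\beta$.

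The length is at most 2, and given $\mathcal A$ the data outside $\mathcal A$ are independent of the output of Section 4. We may therefore work under the law in Theorem 2. Condition on $(\mathcal A,S,\Gamma)$, and note that $w_i\ge1/Q$ on $S$.

**The control variate.** Put $r_i=(1-p_i)\mu_{1i}+p_i\mu_{0i}\in[0,1]$ and $W={\rm diag}(w_i)$. Let
$$
b^\circ=(F'WF+qI)^{-1}F'r,\qquad a^\circ=Fb^\circ .
$$
This is a ridge regression of $r_i/w_i$ with weights $w_i$. Comparing its objective with the value at zero gives
$$
\sum_{i\in S}w_i(r_i/w_i-a_i^\circ)^2+q|b^\circ|^2\le\sum_{i\in S}r_i^2/w_i\le nQ. \tag{D.1}
$$
Since $F'(r-Wa^\circ)=qb^\circ$, it follows that
$$
|a^\circ|^2\le4nQ^2,\qquad \max_i(a_i^\circ)^2\le2nQq^7,\qquad |F'(r-Wa^\circ)|^2\le nQq. \tag{D.2}
$$

With $M=F(F'\tilde WF+qI)^{-1}F'$, the normal equations give
$$
a-a^\circ=M\big[\hat r-r-(\tilde W-W)a^\circ\big].
$$
We have $\|M\|\le CQ$ and $M\preceq\Gamma/q$, so ${\rm tr}\,M^2\le CnQq^7$. Given $\tilde\eta$, the $\hat r_i$ are independent with variances at most $CQ^2/q$. Their conditional means differ from $r_i$ by at most $Cq^8$ in mean square. The same bound holds for $\tilde w_i-w_i$. Hence
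$$
\mathbb E|a-a^\circ|^2\le nq^5. \tag{D.3}
$$

**Comparison with known scores.** For $i\in S$ define
$$
L_i^\circ=\sigma_iY_i(1+e^{-\sigma_i\eta_i})-a_i^\circ(D_i-p_i),
$$
and let $L_i^\circ=L_i^{\rm M}$ otherwise. For $i\in S$ we have $\mathbb EL_i^\circ=\tau_i$ and
$$
\mathbb E(L_i^\circ)^2\le1/w_i-2a_i^\circ r_i+w_i(a_i^\circ)^2.
$$
By (D.1),
$$
\sum_{i\in S}\mathbb E(L_i^\circ)^2\le\sum_{i\in S}1/w_i\le V_\varepsilon\le nQ. \tag{D.4}
$$

Put $\gamma=\hat\eta-\eta_S$. The factor multiplying $a_i$ in (5) equals $(D_i-p_i)\sqrt{\tilde w_i/w_i}\,e^{-\sigma_i\gamma_i/2}$. The vector $\gamma$ is independent of $(a,\tilde w)$, and $\Gamma_{ii}\le2q^8$. With (D.2) and (D.3), this gives
$$
\mathbb E\sum_{i\in\mathcal I\cap S}(L_i-L_i^\circ)^2\le CQ^2nq^5+CQ^4nq^8\le nq^4. \tag{D.5}
$$

Given everything except the data in $\mathcal I$, the mean of $\sum_{i\in\mathcal I}(L_i-L_i^\circ)$ is
$$
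\Phi(\gamma)=\sum_{i\in\mathcal I\cap S}\Big[(1-p_i)\mu_{1i}\big(e^{-\gamma_i-\Gamma_{ii}/2}-1\big)-p_i\mu_{0i}\big(e^{\gamma_i-\Gamma_{ii}/2}-1\big)+2a_i\sqrt{\tilde w_iw_i}\sinh\frac{\gamma_i}2\Big].
$$
Each term has mean exactly zero over $\gamma$. The gradient of $\Phi$ has entries $-\mathbf 1\{i\in\mathcal I\}(r_i-w_ia_i^\circ)$, up to an error vector of mean square at most $Cnq^5$. Apply the Gaussian Poincaré inequality and then average over $\mathcal A'$:
$$
\mathbb E\Phi^2\le\mathbb E|F'\nabla\Phi|^2\le2|F'(r-Wa^\circ)|^2+2\sum_{i\in S}\Gamma_{ii}(r_i-w_ia_i^\circ)^2+C\|\Gamma\|nq^5\le CnQq .
$$
The summands $L_i-L_i^\circ$ are conditionally independent, so (D.5) bounds the remaining variance. Thus
$$
\sum_{i\in\mathcal I}(L_i-L_i^\circ)=o_P(\sqrt n). \tag{D.6}
$$

**Coverage.** Unconditionally, $\sum_{i\in\mathcal I}\tau_i$ has mean $\varpi n\,{\rm ATE}$ and variance at most $n(1-\varpi)=o(n)$. Let $\mathcal S=\sum_{i\in\mathcal I}(L_i^\circ-\mathbb EL_i^\circ)$, where the expectations are conditional on $(\mathcal I,S,\Gamma)$. By (1) and (D.6),
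$$
\varpi n(\overline L-{\rm ATE})\le\mathcal S+o_P(\sqrt n),\qquad
\varpi n(\overline U-{\rm ATE})\ge\mathcal S+o_P(\sqrt n).
$$
Conditionally, $\mathcal S$ is a sum of independent terms. By (D.2) they are bounded by $C(Q+\sqrt{nQq^7})=o(\sqrt n)$. Its variance $V$ satisfies
$$
V\le \frac n4+\sum_{i\in\mathcal I\cap S}\mathbb E(L_i^\circ)^2 .
$$
By (D.2) and (D.4), the conditional variance of $\sum_{\mathcal I\cap S}(L_i^\circ)^2$ is at most $C(Q^2+nQq^7)\,nQ=o(n^2)$. By (D.4), (D.5) and the Cauchy–Schwarz inequality, replacing $L_i^\circ$ by $L_i$ changes that sum by $o_P(n)$. So $\hat V\ge V+n/2$ with probability tending to one.

Along any sequence with $V/n$ bounded away from zero, the Lindeberg theorem applies to $\mathcal S/\sqrt V$. Along any sequence with $V/n\to0$, we have $\mathcal S=o_P(\sqrt n)$. A subsequence argument gives coverage at least $1-\alpha-o(1)$, uniformly.

**Length.** Theorem 2(ii) gives $\mathbb E(\overline U-\overline L)\le(1+o(1))N/n+{\rm negl}$. By (D.4) and (D.5), $\mathbb E\hat V\le(1+o(1))(n+V_\varepsilon)$. Jensen's inequality completes the proof. ∎
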